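\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Convergence to the Minimum Enclosing Ellipsoid in Set-Membership
Estimation: A Short Proof from First Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{minimum enclosing ellipsoid} (MEE) of an Archimedean semialgebraic
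set is the limit of a hierarchy of \emph{sums-of-squares} (SOS) programs. This
is the main theorem of \citet{tang}, and its difficulty lies in Putinar's
Positivstellensatz, which their proof quotes. We give a short proof that quotes
no Positivstellensatz. Expanding the single product $(1+tp)^2(u+t^2)$ shows that
the coordinates can be fixed one at a time without making the constraints
inconsistent, and Putinar's theorem follows after $n+1$ such steps. The rest is
the inequality between the arithmetic and geometric means of two numbers. We
also give short proofs of the two companion theorems, on relaxed Chebyshev
centers and on rotations.
\end{abstract}

\noindent\textbf{Keywords:} Set-Membership Estimation, Minimum Enclosing
Ellipsoid, Positivstellensatz

\section{Introduction}

When measurement errors are only known to be bounded, the data determine a set
$\cS\subseteq\R^n$ of possible models. For polynomial models this set is basic
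semialgebraic, and an ellipsoid around it provides both an estimate and a
guaranteed error bound.

\textbf{Enclosing Ellipsoids.} Building on \citet{nie-demmel},
\citet[Theorem~1]{tang} compute such ellipsoids by a sequence of convex
programs. Their theorem says that every program returns an enclosure, and that
these enclosures converge to the one of least volume.

\textbf{Challenges.} Enclosure is easy to prove. Convergence is not, because it
includes global polynomial optimization.

\begin{example}[Range of a Polynomial]
Let $\cS$ be the graph of a polynomial $f$ over a compact basic semialgebraic
set on which $f$ is not constant. The MEE of the last coordinate is the interval
$[\min f,\max f]$. The hierarchy must therefore certify arbitrarily accurate
lower bounds on $f$.
\end{example}

The existing proofs obtain these certificates from the Positivstellensatz of
\citet{putinar}. A complete proof along those lines thus also contains a
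separation argument with spectral theory or pure states, or the structure of
maximal quadratic modules, or P\'olya's theorem with a reduction to the simplex.
For the companion theorem on Chebyshev centers, \citet{tang} use in addition
Sion's minimax theorem and the degree bound of \citet{nie-schweighofer}.

\textbf{Contributions.} We prove the main theorem at full strength with none of
these tools. The prerequisites are linear algebra and the completeness of $\R$.
The simplification comes from Lemma~\ref{lem:fix}, which replaces the machinery
behind the Positivstellensatz by one line of algebra. We prove convergence of
the centers and shape matrices, whereas the argument printed in
\citet[Appendix~C]{tang} ends with convergence of the optimal values. The other
two theorems of that paper then take a few paragraphs each.

\textbf{Paper Organization.} Section~\ref{sec:mee} states the main theorem,
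Section~\ref{sec:companions} states its companions, and
Section~\ref{sec:conclusions} concludes. The whole proof of the main theorem is
in Appendices~\ref{app:cert} and~\ref{app:mee}. The companions are proved in
Appendices~\ref{app:grcc} and~\ref{app:rot}, and earlier work is credited in
Appendix~\ref{app:related}.

\section{The SOS Hierarchy for the Minimum Enclosing Ellipsoid}
\label{sec:mee}

Fix polynomials $g_i,h_j\in\R[\theta]=\R[\theta_1,\dots,\theta_n]$ for which
\[
\cS=\{\theta\in\R^n\mid g_i(\theta)\ge0\ (1\le i\le l_g),\ \
h_j(\theta)=0\ (1\le j\le l_h)\}
\]
is nonempty. Let $\xi=P\theta\in\R^d$ be a subvector of $\theta$, put
$\cS_\xi=P\cS$, and write $\norm{v}_E^2=v\tran Ev$. The volume of the ellipsoid
$\{\xi\mid\norm{\xi-\mu}_E^2\le1\}$ is a constant times $(\det E)^{-1/2}$, so
the smallest enclosing ellipsoid solves
\begin{equation}\label{eq:mee}
\max_{\mu\in\R^d,\ E\succ0}\ \bigl\{\log\det E\ \big|\
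\norm{\xi-\mu}_E^2\le1\ \text{ for all }\xi\in\cS_\xi\bigr\}.\tag{MEE}
\end{equation}
An \emph{order} is an integer $\kappa$ with
$2\kappa\ge\max\{2,\deg g_i,\deg h_j\}$. Let $\cM_\kappa$ consist of the
polynomials
\[
\sigma_0+\sum_i\sigma_ig_i+\sum_j\lambda_jh_j,
\]
where the $\sigma_i$ are sums of squares, the $\lambda_j$ are arbitrary
polynomials, and each summand has degree at most $2\kappa$. These convex cones
increase with $\kappa$, and their elements are nonnegative on $\cS$. Put
$\cM=\bigcup_\kappa\cM_\kappa$. The set $\cS$ is called \emph{Archimedean} if
$N-\norm{\theta}^2\in\cM$ for some $N>0$.\footnote{This is the definition to
which Theorem~1 of \citet{tang} refers, namely \citet[Def.~3.137]{bpt}. Their
appendix asks instead for some $u\in\cM$ with $\{u\ge0\}$ compact. The two
conditions are known to be equivalent: by \citet{schmudgen}, every polynomial
positive on such a set is $\sigma_0+\sigma_1u$ with $\sigma_0,\sigma_1$ sums of
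squares. Our proofs do not use this equivalence.}

\begin{theorem}[{Convergence to the MEE; \citealp[Theorem~1]{tang}}]
\label{thm:mee}
Let $\cS$ be Archimedean, and let $(E_\kappa,b_\kappa,c_\kappa)$ be an optimal
solution of
\begin{equation}\label{eq:sos}
\max_{E\succ0,\,b,\,c}\ \left\{\log\det E\ \middle|\
1-(\xi\tran E\xi+2b\tran\xi+c)\in\cM_\kappa,\quad
\begin{bmatrix}E&b\\ b\tran&c\end{bmatrix}\succeq0\right\}.
\end{equation}
Put $\mu_\kappa=-E_\kappa^{-1}b_\kappa$ and
$\cE_\kappa=\{\xi\mid\norm{\xi-\mu_\kappa}_{E_\kappa}^2\le1\}$. Then
\begin{enumerate}
\item[(i)] $\xi\tran E_\kappa\xi+2b_\kappa\tran\xi+c_\kappa
=\norm{\xi-\mu_\kappa}_{E_\kappa}^2$, and $\cS_\xi\subseteq\cE_\kappa$;
\item[(ii)] $\Vol(\cE_\kappa)$ is nonincreasing in $\kappa$, and
$(\mu_\kappa,E_\kappa)$ converges to the solution of \eqref{eq:mee} as
$\kappa\to\infty$.
\end{enumerate}
\end{theorem}

In particular, the ellipsoids converge in Hausdorff distance. As in the
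original, the statement concerns the orders at which \eqref{eq:sos} has an
optimal solution, and the limit in (ii) presupposes that \eqref{eq:mee} has a
solution. The latter holds exactly when $\cS_\xi$ lies in no hyperplane, and the
solution is then unique (Appendix~\ref{app:mee}).

The idea behind the certificates is as follows. Let $\gamma$ be the supremum of
the lower bounds on a polynomial $f$ that the constraints can certify. Adding
the equation $f=\gamma$ cannot produce a certificate of $-1\ge0$, because such a
certificate could be used to improve $\gamma$. In the same way we can add
equations $\theta_1=x_1,\dots,\theta_n=x_n$, one after another. The result is a
point $x\in\cS$ with $f(x)=\gamma$, so $\gamma$ is the true minimum.

\section{Two Companion Theorems}
\label{sec:companions}

\subsection{Relaxed Chebyshev Centers}

If the shape $Q\succ0$ of the ellipsoid is prescribed, the problem becomes
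\begin{equation}\label{eq:gcc}
\eta^\star=\min_{\mu\in\R^d}\ \max_{\xi\in\cS_\xi}\ \norm{\xi-\mu}_Q^2 .
\tag{GCC}
\end{equation}
A pseudomoment vector of order $\kappa$ is the same thing as a linear functional
$L$ on the polynomials of degree at most $2\kappa$. The usual moment, localizing
and equality constraints say precisely that $L(1)=1$ and $L\ge0$ on
$\cM_\kappa$. Let $\Omega_\kappa$ be the set of these functionals. In this
notation the relaxation of \citet{tang} is\footnote{Their term
$\langle C,M_\kappa(z)\rangle$ stands for $L(\norm{P\theta}_Q^2)$. The center is
$PL_z(\theta)=L(\xi)$, as in their Appendix~E.}
\begin{equation}\label{eq:grcc}
\eta_\kappa=\sup_{L\in\Omega_\kappa}V(L),\qquad
V(L)=L(\norm{\xi}_Q^2)-\norm{L(\xi)}_Q^2 .
\end{equation}

\begin{theorem}[{Convergence of Chebyshev Relaxations;
\citealp[Theorem~2]{tang}}]\label{thm:grcc}
Let $\cS$ be Archimedean. Then
\begin{enumerate}
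\item[(i)] if $L$ is optimal in \eqref{eq:grcc} and $\mu=L(\xi)$, the ellipsoid
$\{\xi\mid\norm{\xi-\mu}_Q^2\le\eta_\kappa\}$ contains $\cS_\xi$;
\item[(ii)] $\eta_\kappa\ge\eta^\star$ at every order, and
$\eta_\kappa\to\eta^\star$ as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:grcc}, treats $V$ as a variance. A variance is
at most the second moment about any fixed point, so a certificate at one center
suffices. No degree bound that is uniform over all centers is needed.

\subsection{Enclosing Balls in $\SO$}

Let $\cR:S^3\to\SO$ send a unit quaternion to its rotation. This map is onto,
$\cR(-q)=\cR(q)$, and the geodesic distance is
$d_{\SO}(\cR(v),\cR(q))=2\arccos|v\tran q|$.

\begin{theorem}[{Minimax Rotation; \citealp[Theorem~3]{tang}}]\label{thm:rot}
Let $\cS_R\subseteq\SO$ be nonempty, compact, and within distance $\pi/2$ of a
rotation $\cR(\bar q)$. Put
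$K=\{q\in S^3\mid\cR(q)\in\cS_R,\ \bar q\tran q\ge0\}$, and let $\mu_\star$
minimize $\max_{q\in K}\norm{\mu-q}^2$ over $\mu\in\R^4$. Then $\mu_\star\ne0$,
and $\cR(\mu_\star/\norm{\mu_\star})$ minimizes
$\max_{R\in\cS_R}d_{\SO}(\,\cdot\,,R)$ over $\SO$.
\end{theorem}

The proof, in Appendix~\ref{app:rot}, completes a square in the length of $\mu$.

\section{Conclusions}
\label{sec:conclusions}

Both hierarchies converge for an elementary reason: an Archimedean system of
constraints stays consistent when a polynomial is set equal to its best
certifiable lower bound. The argument is qualitative, as are the theorems it
proves, and it gives no bound on the order needed for a prescribed accuracy.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Quadratic Modules and Positivity Certificates}
\label{app:cert}

A \emph{quadratic module} is a set $M\subseteq\R[\theta]$ that contains $1$ and
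is closed under addition and under multiplication by squares. The set $\cM$ is
an example. Write $f\le_Mg$ for $g-f\in M$. Such inequalities can be chained,
added, and multiplied by squares, in particular by nonnegative constants. Call
$M$ \emph{proper} if $-1\notin M$, that is, if $M$ contains no negative
constant. Call it \emph{Archimedean} if $\norm{\theta}^2\le_MN$ for some $N>0$.

\begin{lemma}[Boundedness]\label{lem:bound}
If $M$ is Archimedean, every polynomial $f$ satisfies $\pm f\le_MC$ for some
constant $C>0$.
\end{lemma}

\begin{proof}
It suffices to treat a monomial $w$. From
$\theta_i^2\le_M\norm{\theta}^2\le_MN$ we get $(\theta_iw)^2\le_MNw^2$. By
induction $w^2\le_MN^{\deg w}$, and hence
$\pm2w\le_M1+w^2\le_M1+N^{\deg w}$.
\end{proof}

\begin{lemma}[Fixing a Value]\label{lem:fix}
Let $M$ be a proper Archimedean quadratic module and let $f\in\R[\theta]$. Then
$\gamma=\sup\{a\in\R\mid a\le_Mf\}$ is finite, and $M+(f-\gamma)\R[\theta]$ is
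again a proper Archimedean quadratic module.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:bound} and properness show that $\gamma$ is finite. Put
$u=f-\gamma$, so that $u+\varepsilon\in M$ and $u-\varepsilon\notin M$ for every
$\varepsilon>0$. The set $M+u\R[\theta]$ is a quadratic module, and it is
Archimedean because it contains $M$.

Suppose that it contains $-1$. Then $pu\le_M-1$ for some polynomial $p$. For
$0<t\le1$,
\begin{equation}\label{eq:key}
0\ \le_M\ (1+tp)^2(u+t^2)
\ =\ u+2t\,pu+t^2\bigl(p^2u+1+2tp+t^2p^2\bigr)
\ \le_M\ u-2t+Ct^2 .
\end{equation}
Here $C$ comes from applying Lemma~\ref{lem:bound} to $p^2u$, $p$ and $p^2$, so
it does not depend on $t$. Choosing $t$ with $Ct\le1$ gives $u-t\in M$, a
contradiction.
\end{proof}

\begin{proposition}[Positivity Certificate; \citealp{putinar}]\label{prop:cert}
If $\cS$ is Archimedean and $f>0$ on $\cS$, then $f\in\cM$. Hence
$f\in\cM_\kappa$ for all large $\kappa$.
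\end{proposition}

\begin{proof}
The module $\cM$ is proper because $\cS\ne\emptyset$.\footnote{The proposition
also holds for empty $\cS$. The proof uses only that $\cM$ is proper, and if
$-1\in\cM$, then $f=(f+C)+C\cdot(-1)\in\cM$ by Lemma~\ref{lem:bound}.} Apply
Lemma~\ref{lem:fix} to $f$ and then to $\theta_1,\dots,\theta_n$, each time in
the module just obtained. This yields the number
$\gamma=\sup\{a\mid f-a\in\cM\}$, a point $x\in\R^n$, and a proper quadratic
module
\[
M'=\cM+(f-\gamma)\R[\theta]+\sum_{i=1}^n(\theta_i-x_i)\R[\theta].
\]
For every polynomial $p$, the difference $p(x)-p$ lies in the last sum. So if
$p\in M'$, the constant $p(x)$ also lies in $M'$, and therefore $p(x)\ge0$.
Taking $p=g_i$ and $p=\pm h_j$ gives $x\in\cS$. Taking $p=\gamma-f$ gives
$\gamma\ge f(x)>0$. Thus $f-a\in\cM$ for some $a>0$, and so $f\in\cM$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mee}}
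\label{app:mee}

\begin{proof}
Identify a triple $(E,b,c)$, where $E\succ0$, with the quadratic
\[
\varphi(\xi)=\xi\tran E\xi+2b\tran\xi+c=\norm{\xi+E^{-1}b}_E^2+m,
\qquad m=\min\varphi=c-b\tran E^{-1}b .
\]
By the Schur complement, the constraints of \eqref{eq:sos} read
$1-\varphi\in\cM_\kappa$ and $m\ge0$. Define a rescaled quadratic
$\tilde\varphi$ by
\begin{equation}\label{eq:rescale}
1-\tilde\varphi=(1+m)(1-\varphi).
\end{equation}
For $m\ge0$ it has matrix $(1+m)E$ and minimum $m^2\ge0$.

\textbf{Enclosure.} If $\varphi$ is feasible, then so is $\tilde\varphi$, and
its determinant is larger unless $m=0$. The optimal quadratic is therefore
$\varphi_\kappa=\norm{\xi-\mu_\kappa}_{E_\kappa}^2$. It is at most $1$ on
$\cS_\xi$ because $1-\varphi_\kappa\in\cM_\kappa$. This proves (i).

\textbf{Convergence of volumes.} The volumes are nonincreasing because the cones
$\cM_\kappa$ increase. Let $(\mu_\star,E_\star)$ solve \eqref{eq:mee}, and put
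$\varphi_\star=\norm{\xi-\mu_\star}_{E_\star}^2$. For $0<s<1$, the polynomial
$1-s\varphi_\star(P\theta)$ is positive on $\cS$. By
Proposition~\ref{prop:cert}, $s\varphi_\star$ is feasible for all large
$\kappa$. Together with (i), this gives
$s^d\det E_\star\le\det E_\kappa\le\det E_\star$ for those $\kappa$. Hence
$\det E_\kappa/\det E_\star\to1$.

\textbf{Convergence of ellipsoids.} Choose affine coordinates on $\R^d$ in which
$\mu_\star=0$ and $E_\star=I$. Ratios of determinants are unchanged, so
$\det E_\kappa\to1$. The average
$\varphi=\frac12(\varphi_\star+\varphi_\kappa)$ is at most $1$ on $\cS_\xi$. Let
$m_\kappa\ge0$ be its minimum, attained at $v_\kappa$. By \eqref{eq:rescale},
also $\tilde\varphi\le1$ on $\cS_\xi$, so the ellipsoid with center $v_\kappa$
and matrix $\frac12(1+m_\kappa)(I+E_\kappa)$ contains $\cS_\xi$. Since $I$ is
optimal, this matrix has determinant at most $1$. Dividing by
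$\sqrt{\det E_\kappa}$, and writing $\alpha_1,\dots,\alpha_d$ for the
eigenvalues of $E_\kappa$, we get
\begin{equation}\label{eq:amgm}
(1+m_\kappa)^d\,\prod_{i=1}^d\frac{1+\alpha_i}{2\sqrt{\alpha_i}}
\ \le\ \frac1{\sqrt{\det E_\kappa}}\ \longrightarrow\ 1 .
\end{equation}
Every factor on the left is at least $1$, so every factor tends to $1$. As
$(1+\alpha)/(2\sqrt\alpha)=\cosh(\frac12\log\alpha)$, this means that
$m_\kappa\to0$ and $E_\kappa\to I$. Finally,
$2m_\kappa=\norm{v_\kappa}^2+\norm{v_\kappa-\mu_\kappa}_{E_\kappa}^2$ forces
$\mu_\kappa\to0$. This proves (ii).
\end{proof}

\textbf{Solvability of \eqref{eq:mee}.} For completeness we check the classical
facts mentioned after the theorem. The set $\cS_\xi$ is bounded, so if it lies
in a hyperplane, it has enclosing ellipsoids of arbitrarily small volume.
Otherwise, consider the polynomials of degree at most $2$ that are nonnegative
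on $\R^d$ and at most $1$ on $\cS_\xi$. They are convex, so they lie between $0$
and $1$ on a fixed $d$-simplex with vertices in $\cS_\xi$. They therefore form a
compact set, on which $\det E$ attains a positive maximum. Subtracting from a
maximizer its minimum value gives a solution of \eqref{eq:mee}. Uniqueness
follows from the last step of the proof, with any other solution in place of
$(\mu_\kappa,E_\kappa)$.

\section{Proof of Theorem~\ref{thm:grcc}}
\label{app:grcc}

\begin{proof}
For $L\in\Omega_\kappa$ and $a\in\R^d$, expanding the square gives
\begin{equation}\label{eq:var}
L(\norm{\xi-a}_Q^2)=V(L)+\norm{L(\xi)-a}_Q^2 .
\end{equation}

\textbf{Enclosure.} We may assume $\eta_\kappa<\infty$. Let $0<t<1$, take
$L\in\Omega_\kappa$ with $V(L)\ge\eta_\kappa-t^2$, and put $\mu=L(\xi)$. Given
$x\in\cS$, put $\delta=\norm{Px-\mu}_Q^2$. The functional
$L_t(p)=(1-t)L(p)+t\,p(x)$ belongs to $\Omega_\kappa$. Applying \eqref{eq:var}
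to it with $a=\mu$ gives
\[
\eta_\kappa\ge V(L_t)=(1-t)V(L)+t\delta-t^2\delta,
\qquad\text{hence}\qquad \delta\le\frac{\eta_\kappa+t}{1-t}.
\]
Since $x$ is arbitrary, $\eta^\star\le(\eta_\kappa+t)/(1-t)$, and letting
$t\to0$ gives $\eta^\star\le\eta_\kappa$. An optimal $L$ serves for every $t$,
so for it we get $\delta\le\eta_\kappa$, which is (i).

\textbf{Convergence.} Let $a$ solve \eqref{eq:gcc} and let $\varepsilon>0$. By
Proposition~\ref{prop:cert}, $\eta^\star+\varepsilon-\norm{\xi-a}_Q^2$ lies in
$\cM_\kappa$ for all large $\kappa$. For these $\kappa$ and every
$L\in\Omega_\kappa$, identity \eqref{eq:var} gives
\[
V(L)+\norm{L(\xi)-a}_Q^2\le\eta^\star+\varepsilon .
\]
Thus $\eta_\kappa\le\eta^\star+\varepsilon$, which completes (ii).
\end{proof}

For optimal $L$, the last display also gives
$\norm{L(\xi)-a}_Q^2\le\varepsilon$, so the relaxed centers converge too.

\section{Proof of Theorem~\ref{thm:rot}}
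\label{app:rot}

\begin{proof}
We have $\cR(K)=\cS_R$, and every $q\in K$ makes an angle of at most $\pi/4$
with $\bar q$. For $v\in S^3$ put $\psi(v)=\min_{q\in K}v\tran q$, and let
$\beta=\max\psi$. Then $\beta\ge\psi(\bar q)\ge1/\sqrt2$. For $s\ge0$,
\[
\max_{q\in K}\norm{sv-q}^2=1+s^2-2s\psi(v)
=1-\beta^2+(s-\beta)^2+2s\bigl(\beta-\psi(v)\bigr).
\]
Hence $\mu_\star=\beta v$ for a unit vector $v$ with $\psi(v)=\beta$, and
$\cS_R$ lies within distance $2\arccos\beta$ of $\cR(v)$.

Any rotation can be written as $\cR(w)$ with $w\tran\bar q\ge0$. Then $w$ makes
an angle of at most $3\pi/4$ with each point of $K$, so
$-\beta\le-1/\sqrt2\le\psi(w)\le\beta$. A point $q\in K$ attaining $\psi(w)$
therefore has $|w\tran q|\le\beta$, that is,
$d_{\SO}(\cR(w),\cR(q))\ge2\arccos\beta$. So $\cR(v)$ is optimal.
\end{proof}

\section{Related Work}
\label{app:related}

\textbf{Ellipsoids and centers.} \citet[Theorem~5.1]{nie-demmel} prove
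convergence of optimal values for a trace criterion, by slightly enlarging the
optimal ellipsoid and quoting Putinar's theorem. \citet{tang} do the same for
volume, and our step on volumes is that argument. The rescaling
\eqref{eq:rescale} is also due to \citet{tang}; we only make the factor
explicit. Averaging two quadratics is the classical way to prove uniqueness of
the L\"owner ellipsoid, for which see \citet{dll}. The first-order Chebyshev
relaxation is due to \citet{eldar}. For probability measures, the relation
between maximal variance and the smallest enclosing ball is treated by
\citet{lim-mccann}, and mixing an optimal measure with a point mass is a
standard device in optimal design \citep{kiefer}.

\textbf{Positivity certificates.} The proof of \citet{putinar} uses a separation
theorem and the spectral theorem for commuting operators. The algebraic approach
of \citet{jacobi} and \citet[Theorem~5.4.4]{marshall} passes to a maximal proper
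quadratic module. It shows that this module contains $p$ or $-p$ for every $p$
and that the associated cuts define a ring homomorphism, and it needs a further
argument to remove a denominator from the resulting certificate. \citet{bss}
work with pure states and prove that they are multiplicative.
\citet{schweighofer} and \citet{averkov} give elementary constructive proofs,
which reduce the problem to P\'olya's theorem by means of high powers built from
the constraints. \citet[Proposition~3.5]{ss} use a recursion to reduce it to the
Positivstellensatz for semirings. Sharp degree bounds, which go well beyond what
is needed here, were recently announced by \citet{blomenhofer}; see also
\citet{zhao-gan}.

\textbf{Position of this proof.} Lemma~\ref{lem:bound} is standard. The plan of
enlarging a proper module until it determines a point, with values defined by
cuts, belongs to the algebraic approach above. The multiplier $(1+tp)^2$ is an
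algebraic form of the first variation of a Rayleigh quotient, and it is akin to
the reweighting of pseudodistributions by squares \citep{bks}. What we have not
seen elsewhere is the computation \eqref{eq:key} and its use to reach a point in
$n+1$ steps. No maximal module is needed. Multiplicativity needs no proof,
because the enlargements are by ideals. No denominator arises, because $f$ is
fixed first, in the original module.

\begin{thebibliography}{99}

\bibitem[Averkov(2013)]{averkov}
G.~Averkov. Constructive proofs of some Positivstellens\"atze for compact
semialgebraic subsets of $\R^d$. \emph{J. Optim. Theory Appl.}, 158:410--418,
2013.

\bibitem[Barak et~al.(2017)]{bks}
B.~Barak, P.~K. Kothari, and D.~Steurer. Quantum entanglement, sum of squares,
and the log rank conjecture. In \emph{ACM Symposium on Theory of Computing},
2017.

\bibitem[Blekherman et~al.(2012)]{bpt}
G.~Blekherman, P.~A. Parrilo, and R.~R. Thomas, editors. \emph{Semidefinite
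Optimization and Convex Algebraic Geometry}. SIAM, 2012.

\bibitem[Burgdorf et~al.(2012)]{bss}
S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer. Pure states, nonnegative
polynomials and sums of squares. \emph{Comment. Math. Helv.}, 87:113--140, 2012.

\bibitem[Danzer et~al.(1957)]{dll}
L.~Danzer, D.~Laugwitz, and H.~Lenz. \"Uber das L\"ownersche Ellipsoid und sein
Analogon unter den einem Eik\"orper einbeschriebenen Ellipsoiden. \emph{Arch.
Math.}, 8:214--219, 1957.

\bibitem[Eldar et~al.(2008)]{eldar}
Y.~C. Eldar, A.~Beck, and M.~Teboulle. A minimax Chebyshev estimator for bounded
error estimation. \emph{IEEE Trans. Signal Process.}, 56:1388--1397, 2008.

\bibitem[Jacobi(2001)]{jacobi}
T.~Jacobi. A representation theorem for certain partially ordered commutative
rings. \emph{Math. Z.}, 237:259--273, 2001.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems.
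\emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem[Lim and McCann(2020)]{lim-mccann}
T.~Lim and R.~J. McCann. Geometrical bounds for the variance and recentered
moments. arXiv:2001.11851, 2020.

\bibitem[Marshall(2008)]{marshall}
M.~Marshall. \emph{Positive Polynomials and Sums of Squares}. American
Mathematical Society, 2008.

\bibitem[Nie and Demmel(2005)]{nie-demmel}
J.~Nie and J.~W. Demmel. Minimum ellipsoid bounds for solutions of polynomial
systems via sum of squares. \emph{J. Global Optim.}, 33:511--525, 2005.

\bibitem[Nie and Schweighofer(2007)]{nie-schweighofer}
J.~Nie and M.~Schweighofer. On the complexity of Putinar's Positivstellensatz.
\emph{J. Complexity}, 23:135--150, 2007.

\bibitem[Putinar(1993)]{putinar}
M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana
Univ. Math. J.}, 42:969--984, 1993.

\bibitem[Schm\"udgen(1991)]{schmudgen}
K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets.
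\emph{Math. Ann.}, 289:203--206, 1991.

\bibitem[Schm\"udgen and Sch\"otz(2022)]{ss}
K.~Schm\"udgen and M.~Sch\"otz. Positivstellens\"atze for semirings.
arXiv:2207.02748, 2022.

\bibitem[Schweighofer(2005)]{schweighofer}
M.~Schweighofer. Optimization of polynomials on compact semialgebraic sets.
\emph{SIAM J. Optim.}, 15:805--825, 2005.

\bibitem[Tang et~al.(2023)]{tang}
Y.~Tang, J.-B. Lasserre, and H.~Yang. Uncertainty quantification of
set-membership estimation in control and perception: Revisiting the minimum
enclosing ellipsoid. arXiv:2311.15962, 2023.

\bibitem[Taveira Blomenhofer et~al.(2026)]{blomenhofer}
A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron,
L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares
representations. arXiv:2610.24638, 2026.

\bibitem[Zhao and Gan(2026)]{zhao-gan}
Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the
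positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}
\end{document}
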